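# Communication-Censored ADMM with Non-Summable Thresholds

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the communication-censored alternating direction method of multipliers (COCA), a node broadcasts its variable only when that variable has changed by at least a threshold $\tau_k$. For convex consensus optimization, convergence is known under non-increasing summable thresholds. We remove the summability requirement for consensus and stationarity, provided that every local cost, with at most one exception, is the sum of a smooth convex function and a Lipschitz convex function. For such costs, if the total cost is bounded below, the optimality residual tends to zero for every step size and every threshold sequence that tends to zero. The iterates approach the solution set whenever it is non-empty and bounded. If a solution exists and the thresholds are non-increasing, the last-iterate residual is $O(\varepsilon_k+\sqrt{\varepsilon_k})$, and $O(\varepsilon_k)$ when the Lipschitz parts are absent. Here $\varepsilon_k=(R_0+\tau_1+\dots+\tau_k)/k$, $R_0$ is the initial distance to a primal-dual solution, and the constants do not depend on the dimension. This bound is specific to censoring: it fails for arbitrary errors of the same size. Finally, a ten-node example shows that, for convergence to a single point, summability cannot be replaced by a non-summable decay bound.**

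***Index Terms*—Decentralized network, consensus optimization, communication censoring, event-triggered communication, alternating direction method of multipliers (ADMM).**

## I. Introduction

We study a network of $n\ge2$ nodes that cooperate to solve

$$\min_{x\in\mathbb R^p}\ F(x):=\sum_{i=1}^n f_i(x),\tag{1}$$

where the convex cost $f_i$ is known only to node $i$. Decentralized ADMM [2] solves (1) by letting every node broadcast at every iteration. Liu, Xu, Wu, Tian and Ling [1] proposed its communication-censored version, COCA, in which a node stays silent while its variable is within $\tau_k$ of the value it last sent. Their Theorem 1 states that COCA converges to a solution if $\{\tau_k\}$ is non-increasing and summable.

Summability is a strong requirement. It excludes thresholds such as $1/k$ or $1/\log k$, and the theorem gives neither a rate nor any information on constant thresholds. The requirement arises because the analysis treats outdated messages as arbitrary errors and adds them up. *Do censoring errors really accumulate?*

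We show that they do not accumulate in the optimality residual, for a class of costs that contains all three test problems of [1]. An error occurs only when some node is almost at rest. If the residual is large at such a time, ADMM must dissipate more energy than the error can supply. On the other hand, censoring errors can accumulate in the position of the iterates along the solution set, and there summability is needed.

### A. Related Work

Summable thresholds are the usual hypothesis for convex costs. Besides [1], they appear in the linearized variant COLA [3] and in the event-triggered method of [4] for composite problems. Censoring is combined with quantization or compression in [5], [6]. Er, Trimpe and Muehlebach [7] analyze an event-based ADMM. They obtain convergence to a neighborhood for constant thresholds under strong convexity, and an averaged residual bound for smooth, possibly nonconvex, costs with thresholds of order $k^{-2}$. An averaged bound under general thresholds is given in [8] for a gossip method. Our bounds concern the last iterate and need no strong convexity.

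COCA is also an inexact ADMM. Summable errors are handled in [9], and error-dependent rates for proximal and fixed-point iterations are derived in [10]–[12]. Arguments of this type bound the residual of COCA by $O(\sqrt k\,\varepsilon_k)$, which vanishes when $\tau_k=o(k^{-1/2})$; see Remark 1. Stability under small non-summable errors is classical when compactness is available, as in [13]. We know of no earlier result that gives a vanishing last-iterate residual for arbitrarily slow thresholds without compactness or an error bound.

We borrow three tools. The distance inequality in Appendix B is the standard one for ADMM [2], summed with errors as in [10]. The monotonicity of the exact ADMM residual is due to He and Yuan [14], and Hong [15] combines it with a function-value descent. Smoothness is known to improve the residual rate of exact splitting methods [16]. The new ingredient is the non-accumulation inequality (14).

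### B. Our Contributions and Paper Organization

Section II recalls COCA, which we do not modify. Section III treats costs that are smooth plus Lipschitz at all nodes but one. It proves that vanishing thresholds suffice for consensus and stationarity (Theorem 1) and gives a dimension-free last-iterate rate (Theorem 2). Section IV shows that summability cannot be relaxed for convergence to a single point (Theorem 3), and that no analysis using only the size of the errors can yield Theorem 2 (Proposition 1). Section V concludes. The proofs are in the appendices.

## II. Algorithm Description

### A. Network and Communication Models

The network is an undirected graph with edge set $\mathcal E$ and adjacency matrix $W$. Node $i$ has neighbor set $\mathcal N_i$ and degree $d_{ii}$. We write $D=\mathrm{diag}(d_{ii})$ and $d=\sum_i d_{ii}$. Iterations are synchronous, and a broadcast reaches all neighbors of the sender.

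### B. COCA: Communication-Censored ADMM

Node $i$ stores a primal variable $x_i^k$, a dual variable $\lambda_i^k$, and the most recently broadcast values $\hat x_j^k$ of itself and its neighbors. The values $\hat x_i^0$ are arbitrary, and $\sum_i\lambda_i^0=0$. Given a step size $c>0$ and thresholds $\tau_k\ge0$, iteration $k\ge1$ is

$$x_i^k=\arg\min_x\ f_i(x)+\Big\langle x,\lambda_i^{k-1}-c\sum_{j\in\mathcal N_i}(\hat x_i^{k-1}+\hat x_j^{k-1})\Big\rangle+cd_{ii}\|x\|^2,\tag{2}$$

$$\hat x_i^k=\begin{cases}x_i^k,&\text{if }\|x_i^k-\hat x_i^{k-1}\|\ge\tau_k,\\ \hat x_i^{k-1},&\text{otherwise,}\end{cases}\tag{3}$$

$$\lambda_i^k=\lambda_i^{k-1}+c\sum_{j\in\mathcal N_i}(\hat x_i^k-\hat x_j^k).\tag{4}$$

The matrices $X^k,\hat X^k,\Lambda^k\in\mathbb R^{n\times p}$ hold these variables as rows.

### C. Optimality Residual

The optimality condition of (2) supplies the subgradient

$$g_i^k:=c\sum_{j\in\mathcal N_i}(\hat x_i^{k-1}+\hat x_j^{k-1})-\lambda_i^{k-1}-2cd_{ii}x_i^k\ \in\ \partial f_i(x_i^k).$$

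We measure progress by the residual $r_k\ge0$ defined by

$$r_k^2:=\sum_{\{i,j\}\in\mathcal E}\|x_i^k-x_j^k\|^2+\frac1{c^2d}\Big\|\sum_{i=1}^n g_i^k\Big\|^2.$$

The first term measures consensus and the second measures stationarity. On a connected graph, $r_k=0$ implies that all nodes hold the same solution of (1).

## III. Convergence and Rate of Convergence

Assumptions 1–3 are those of [1], except that node 1 may hold a constraint.

*Assumption 1 (Network connectivity):* The graph is connected.

*Assumption 2 (Solution existence):* The solution set $\mathcal X^*$ of (1) is non-empty.

*Assumption 3 (Convexity):* The costs $f_2,\dots,f_n$ are real-valued and convex. The cost $f_1$ is closed, proper and convex, and may take the value $+\infty$.

*Assumption 4 (Smooth plus Lipschitz costs):* For every $i\ge2$, $f_i=\phi_i+\psi_i$, where $\phi_i$ is convex with an $M$-Lipschitz gradient and $\psi_i$ is convex and $B$-Lipschitz.

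Assumption 4 covers least squares, logistic regression, the geometric median, hinge losses and norm regularizers. It places no condition on $f_1$. We write $F^*=\inf F$.

*Theorem 1:* Let Assumptions 1, 3 and 4 hold, and let $F^*>-\infty$. Choose any $c>0$ and any thresholds with $\tau_k\to0$. Then $r_k\to0$.

Suppose in addition that $\mathcal X^*\ne\emptyset$, and that for every $\delta>0$ there is $\alpha>0$ such that

$$F(x)-F^*\ge\alpha\,\mathrm{dist}(x,\mathcal X^*)\quad\text{whenever }\mathrm{dist}(x,\mathcal X^*)\ge\delta.\tag{5}$$

Then $\mathrm{dist}(x_i^k,\mathcal X^*)\to0$ for every $i$. Condition (5) holds whenever $\mathcal X^*$ is bounded. In particular, if the solution is unique, all nodes converge to it.

*Proof:* See Appendix A. ■

The thresholds in Theorem 1 may decay arbitrarily slowly and need not be monotone. The first assertion allows the solution set to be unbounded, or empty as in logistic regression with separable data. Condition (5) also holds under quadratic growth, for instance in rank-deficient least squares.

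Under Assumptions 2 and 3, fix $x^*\in\mathcal X^*$. The subdifferential sum rule gives $g_i^*\in\partial f_i(x^*)$ with $\sum_ig_i^*=0$. Let $X^*$ and $\Lambda^*$ have rows $x^*$ and $-g_i^*$, respectively, and define

$$R_0:=\|\hat X^0-X^*\|_F+\frac1c\|\Lambda^0-\Lambda^*\|_F,\qquad \varepsilon_k:=\frac1k\Big(R_0+\sum_{j=1}^k\tau_j\Big).$$

*Theorem 2:* Let Assumptions 1–4 hold. Choose any $c>0$ and any non-increasing thresholds. There is a constant $C$, depending only on the graph and on $M/c$, such that for all $k\ge1$

$$r_k^2\le C\Big(\varepsilon_k^2+\frac Bc\,\varepsilon_k\Big).\tag{6}$$

If $B=0$, then also $F(x_1^k)-F^*\le Cck\varepsilon_k^2$.

*Proof:* See Appendix B. ■

For $B=0$, Theorem 2 gives the following bounds.

| Thresholds | Theorem 1 of [1] | Theorem 2 |
|---|---|---|
| summable | convergence, no rate | $r_k=O(1/k)$ |
| $k^{-a}$, $0<a<1$ | does not apply | $r_k=O(k^{-a})$ |
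| $1/\log(k+1)$ | does not apply | $r_k=O(1/\log k)$ |
| constant $\tau$ | does not apply | $r_k=O(\tau+R_0/k)$ |

For $B>0$, the same orders bound $r_k^2$ in the first three rows.

*Remark 1:* Without Assumption 4, the usual perturbation argument gives $r_k^2\le Ck\varepsilon_k^2$ for non-increasing thresholds; see the end of Appendix B. This bound vanishes if $\tau_k=o(k^{-1/2})$, and it grows linearly in $k$ for constant thresholds. For $B=0$, (6) improves it by a factor of $k$.

*Remark 2:* The dependence on the thresholds is sharp for $B=0$. Take $p=1$ and $f_i(x)=cd_{ii}(x-\sigma)^2$ with $\sigma>0$, and start from zero. While $\tau_k>\sigma/2$, no node transmits, $x_i^k=\sigma/2$, and $r_k=\sqrt d\,\sigma$. Hence non-increasing thresholds must tend to zero for Theorem 1 to hold. For $\tau_j=j^{-a}$ with $0\le a<1$, the choice $\sigma=\tau_k$ attains (6) at time $k$ up to a constant factor.

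## IV. Limits of the Results

### A. Convergence to a Single Point

When the solution is not unique, Theorem 1 does not assert that the iterates converge. For arbitrary errors, it is easy to see that summability is then needed [17]. The errors of COCA, however, are determined by (3) and cannot be chosen freely. The next theorem shows that they still cause a persistent drift.

*Theorem 3:* There is a connected ten-node graph with the following property. For every $c>0$, there are convex costs on $\mathbb R$ with Lipschitz gradients and $\mathcal X^*=[-3,3]$ such that, for every non-increasing sequence $\bar\tau_k\to0$ with $\sum_k\bar\tau_k=\infty$, some non-increasing thresholds

$$0<\tau_k\le\max\{\bar\tau_k,\,0.95^k\}$$

make COCA, started from zero, satisfy $\liminf_kx_i^k\le-1$ and $\limsup_kx_i^k\ge1$ at every node.

*Proof:* See Appendix C. ■

For example, even $\tau_k=O(1/(k\log k))$ does not guarantee convergence to a point. The theorem concerns decay bounds and does not say that every non-summable sequence fails. Its mechanism is a periodic pattern of silences and jumps, similar to the hunting of an integral controller under static friction [18].

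### B. Arbitrary Errors

*Proposition 1:* Fix a connected graph and $c>0$, and replace (3) by the sole requirement $\|\hat x_i^k-x_i^k\|\le2$. For every $p$, there are convex costs on $\mathbb R^p$ with $2c(\max_id_{ii})$-Lipschitz gradients, an initialization with $R_0=0$, and admissible values $\hat x_i^k$ such that $r_k\ge\sqrt p$ for some $k$.

*Proof:* See Appendix D. ■

On the same costs, COCA with $\tau_k=2$ has a residual bounded uniformly in $k$ and $p$, by (6). Thus Theorem 2 cannot be derived from the size of the errors alone. The multi-scale construction is similar in spirit to the last-iterate lower bound of [19].

## V. Conclusion

For convex costs that are smooth plus Lipschitz at all nodes but one, with total cost bounded below, COCA reaches consensus and stationarity under any vanishing thresholds. Summability remains the right decay condition for convergence to a single point. We have not determined whether the first assertion of Theorem 1 holds without Assumption 4. Our results guarantee accuracy under larger thresholds, but they do not bound the total number of broadcasts.

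## Appendix A: Proof of Theorem 1

Dividing the costs and dual variables by $c$, we may assume $c=1$. We use only two consequences of (3):

$$\|\hat x_i^k-x_i^k\|\le\tau_k,\qquad \hat x_i^k\ne x_i^k\ \Rightarrow\ \|x_i^k-\hat x_i^{k-1}\|\le\tau_k.\tag{7}$$

Both persist when $\tau_k$ is replaced by $\sup_{j\ge k}\tau_j$, so we may assume that $\{\tau_k\}$ is non-increasing. In Appendices A and B, $C$ denotes constants that depend only on the graph and $M$, and $a\lesssim b$ means $a\le Cb$.

Equip $\mathbb R^{n\times p}$ with the inner product $\langle X,Y\rangle=\sum_id_{ii}x_i^Ty_i$. The operators

$$L=D^{-1}(D-W),\qquad Q=D^{-1}(D+W)=2I-L$$

are self-adjoint and positive semidefinite. Write $\|X\|_L^2=\langle X,LX\rangle$, and similarly for $Q$. Then $\|X\|_L^2=\sum_{\{i,j\}\in\mathcal E}\|x_i-x_j\|^2$.

Let $\bar X$ be the orthogonal projection of $X$ onto the matrices with equal rows, and let $\tilde X=X-\bar X$. By connectivity, $\|\tilde X\|$, $\|X\|_L$ and $\|LX\|$ are equivalent up to constants. The symbol $\Delta$ denotes the backward difference in time.

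Define

$$E^k=\hat X^k-X^k,\qquad U^k=X^k-\hat X^{k-1},\qquad \Gamma^k=D^{-1}\Lambda^k,$$

and let $G^k$ have rows $g_i^k/d_{ii}$. By (7), $\|E^k\|^2\le d\tau_k^2$. The updates give

$$G^k+\Gamma^{k-1}+LX^k+QU^k=0,\qquad\Gamma^k=\Gamma^{k-1}+L\hat X^k.\tag{8}$$

Since $\bar\Gamma^k=0$, it follows that

$$\sum_ig_i^k=-2d\,\bar u^k,\tag{9}$$

where $\bar u^k$ is the common row of $\bar U^k$. Therefore $r_k^2\le2\rho_k^2$, where

$$\rho_k^2:=\|X^k\|_L^2+\|U^k\|_Q^2.$$

*Step 1: An energy inequality.* For $k\ge2$, (8) gives

$$\Delta G^k+LX^k+Q\Delta U^k+LE^{k-1}=0,\qquad\Delta X^k=U^k+E^{k-1}.\tag{10}$$

Take the inner product of the first equation with $2\Delta X^k$, and use the second equation in the term containing $Q$. This yields

$$\Delta\rho_k^2+2\langle\Delta G^k,\Delta X^k\rangle+\|\Delta X^k\|_L^2+\|\Delta U^k\|_Q^2=-2\langle L\Delta X^k+Q\Delta U^k,E^{k-1}\rangle,$$

where $\Delta\rho_k^2=\rho_k^2-\rho_{k-1}^2$. Young's inequality and $L+Q=2I$ imply

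$$\rho_k^2+\mathcal D_k\le\rho_{k-1}^2+4\|E^{k-1}\|^2,\tag{11}$$

with the dissipation

$$\mathcal D_k:=2\langle\Delta G^k,\Delta X^k\rangle+\tfrac12\|\Delta X^k\|_L^2+\tfrac12\|\Delta U^k\|_Q^2.$$

Here $\langle\Delta G^k,\Delta X^k\rangle=\sum_i\langle\Delta g_i^k,\Delta x_i^k\rangle$, and every summand is non-negative by convexity.

*Step 2: Quantities controlled by the dissipation.* Put $a_k=\sqrt{\mathcal D_k}+\|E^{k-1}\|$. For $i\ge2$, write $g_i^k=\nabla\phi_i(x_i^k)+q_i^k$, where $q_i^k\in\partial\psi_i(x_i^k)$ and $\|q_i^k\|\le B$. Cocoercivity of $\nabla\phi_i$ and monotonicity of $\partial\psi_i$ give

$$\|\Delta\nabla\phi_i(x_i^k)\|^2\le M\langle\Delta g_i^k,\Delta x_i^k\rangle\lesssim\mathcal D_k.$$

Let $K^k$ have rows $q_i^k/d_{ii}$ for $i\ge2$ and first row $-\sum_{i\ge2}q_i^k/d_{11}$. By (9), the rows of $G^k-K^k$ are fixed linear combinations of $\bar u^k$ and the gradients $\nabla\phi_i(x_i^k)$, $i\ge2$. Since $\|\Delta\bar U^k\|^2\le\mathcal D_k$, we get $\|\Delta(G^k-K^k)\|\lesssim a_k$. Thus (10) yields

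$$LX^k=-\Delta K^k+Z^k,\qquad\|K^k\|\lesssim B,\qquad\|Z^k\|+\|\Delta\tilde X^k\|+\|\tilde U^k\|\lesssim a_k,\tag{12}$$

for a suitable matrix $Z^k$.

*Step 3: Censoring errors do not accumulate.* Fix $s\ge1$ and put $\tau=\tau_s$. Suppose that $k>s$ and $E^k\ne0$. By (7), some row of $U^k$ has norm at most $\tau$. By (12), all rows differ from that row by at most $Ca_k$. Hence $\|U^k\|\lesssim\tau+a_k$.

For any integer $m\ge1$,

$$mLX^k=\sum_{j=k+1}^{k+m}LX^j-\sum_{j=k+1}^{k+m}L(\tilde X^j-\tilde X^k).$$

The terms $\Delta K^j$ in the first sum telescope, so (12) gives

$$\|LX^k\|\lesssim\frac Bm+\sum_{j=k+1}^{k+m}a_j.$$

Combining the two bounds and using the Cauchy–Schwarz inequality, we obtain

$$\rho_k^2\lesssim\frac{B^2}{m^2}+m^2\tau^2+m\sum_{j=k}^{k+m}\mathcal D_j\qquad\text{whenever }k>s,\ E^k\ne0.\tag{13}$$

We now prove the key inequality

$$\rho_t^2\le\rho_s^2+C(\tau_s^2+B\tau_s)\qquad\text{for all }t\ge s\ge1.\tag{14}$$

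If $\tau=0$, it follows from (11). Otherwise set

$$m=1+\lfloor\sqrt{B/\tau}\rfloor,\qquad\omega=\tau^2+B\tau,\qquad\kappa=4(m+1)d\tau^2.$$

Then $B^2/m^2+m^2\tau^2\le3\omega$ and $m\kappa\lesssim\omega$. By (11), the sequence $\ell_k=\rho_k^2+4\|E^k\|^2$ satisfies

$$\ell_k\le\ell_{k-1}-\mathcal D_k+4\|E^k\|^2.$$

Partition the times after $s$ into consecutive blocks. A block starting at $k$ is $\{k\}$ if $E^k=0$, and is $\{k,\dots,k+m\}$ otherwise. In any block, the terms $4\|E^j\|^2$ sum to at most $\kappa$. There are three cases.

- For a block $\{k\}$, we have $\ell_k\le\ell_{k-1}$.
- For a long block with $\sum_{j=k}^{k+m}\mathcal D_j\ge\kappa$, we have $\ell_{k+m}\le\ell_{k-1}$.
- For a long block with $\sum_{j=k}^{k+m}\mathcal D_j<\kappa$, (13) gives $\rho_k^2\lesssim\omega$. Hence $\ell_{k+m}\le\rho_k^2+\kappa\le C\omega$.

By induction, $\ell\le\max\{\ell_s,C\omega\}$ at the end of every block. Within a block, $\ell$ exceeds this bound by at most $\kappa$. Since $\ell_s\le\rho_s^2+4d\tau^2$, (14) follows.

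*Step 4: The average residual.* Put $z^k=x_1^k$. For $1\le s<t$, let $N=t-s$ and $\Theta^2=\rho_s^2+\sum_{j=s}^{t-1}\tau_j^2$. We claim that

$$\sum_{j=s+1}^t\rho_j^2\lesssim F(z^s)-F^*+\Theta^2+B\sqrt N\,\Theta.\tag{15}$$

All sums over $j$ in this step run from $s+1$ to $t$. Summing (11) gives

$$\sum_ja_j^2\lesssim\Theta^2,\qquad\sum_ja_j\lesssim\sqrt N\,\Theta,\qquad\|\tilde X^s\|+\|\tilde X^t\|\lesssim\Theta.\tag{16}$$

First consider the disagreement. By (12),

$$\|X^j\|_L^2=-\Delta\langle K^j,\tilde X^j\rangle+\langle K^{j-1},\Delta\tilde X^j\rangle+\langle Z^j,\tilde X^j\rangle.$$

The last term is at most $\frac12\|X^j\|_L^2+Ca_j^2$. Summing and using (16), we get

$$\sum_j\|X^j\|_L^2\lesssim\Theta^2+B\sqrt N\,\Theta.\tag{17}$$

Next consider the common motion. Define

$$H_j=f_1(z^j)+\sum_{i\ge2}\big(\phi_i(z^j)+\psi_i(x_i^j)\big),$$

so that $|H_j-F(z^j)|\lesssim B\|\tilde X^j\|$. Convexity gives

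$$\Delta H_j\le\Big\langle\sum_ig_i^j,\Delta z^j\Big\rangle+\sum_{i\ge2}\big\langle\nabla\phi_i(z^j)-\nabla\phi_i(x_i^j),\Delta z^j\big\rangle+\sum_{i\ge2}\langle q_i^j,\Delta x_i^j-\Delta z^j\rangle.$$

By (10) and (12), both $\|\Delta z^j-\bar u^j\|$ and $\|\Delta x_i^j-\Delta z^j\|$ are at most $Ca_j$. Using (9) and Young's inequality, we obtain

$$\Delta H_j\le-\|\bar U^j\|^2+C\big(\|X^j\|_L^2+a_j^2+Ba_j\big).$$

Sum this inequality and apply (16), (17) and $F(z^t)\ge F^*$. This bounds $\sum_j\|\bar U^j\|^2$ by a constant times the right-hand side of (15). Since $\rho_j^2\lesssim\|X^j\|_L^2+\|\bar U^j\|^2+a_j^2$, (15) follows.

*Step 5: Convergence.* Take $s=1$ in (15). Since $\tau_k\to0$, we have $\Theta^2=o(t)$, so $\sum_{j\le t}\rho_j^2=o(t)$. Hence $\liminf_j\rho_j=0$. Applying (14) along a subsequence on which $\rho_s\to0$ gives $\rho_k\to0$, and therefore $r_k\to0$.

For the second assertion, Assumption 4 implies, for $i\ge2$,

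$$f_i(z^k)\le f_i(x_i^k)+\langle g_i^k,z^k-x_i^k\rangle+\tfrac M2\|z^k-x_i^k\|^2+2B\|z^k-x_i^k\|.$$

Combining this with the subgradient inequalities at the points $x_i^k$ gives, for every $y\in\mathcal X^*$,

$$F(z^k)-F^*\le\Big\|\sum_ig_i^k\Big\|\,\|z^k-y\|+C(\rho_k^2+B\rho_k).\tag{18}$$

Let $y$ be the projection of $z^k$ onto $\mathcal X^*$. If $\|z^k-y\|\ge\delta$, then (5) and (18) are incompatible for large $k$. Thus $\mathrm{dist}(z^k,\mathcal X^*)\to0$, and the same holds at all nodes by consensus.

Finally, suppose that $\mathcal X^*$ is bounded. By lower semicontinuity, $F-F^*$ has a positive lower bound on the compact set $\{x:\mathrm{dist}(x,\mathcal X^*)=\delta\}$. Convexity along the segment from $x$ to its projection onto $\mathcal X^*$ then gives (5). ■

## Appendix B: Proof of Theorem 2

We keep the notation of Appendix A, with $c=1$.

*Step 1: A distance inequality.* Define

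$$f_i^\sharp(x)=f_i(x)-f_i(x^*)-\langle g_i^*,x-x^*\rangle\ge0,\qquad f^\sharp(X)=\sum_if_i^\sharp(x_i).$$

Let $\Gamma^*=D^{-1}\Lambda^*$ and $\Gamma_+^k=\Gamma^{k-1}+LX^k$. These matrices, and all $\Gamma^k$, lie in the range of $L$. With $L^\dagger$ the pseudoinverse, put

$$\delta_k^2=\|\hat X^k-X^*\|_Q^2+\|\Gamma^k-\Gamma^*\|_{L^\dagger}^2,\qquad(\delta_k^+)^2=\|X^k-X^*\|_Q^2+\|\Gamma_+^k-\Gamma^*\|_{L^\dagger}^2.$$

By convexity and (8),

$$f^\sharp(X^k)\le\langle G^k+\Gamma^*,X^k-X^*\rangle=-\langle\Gamma_+^k-\Gamma^*,L^\dagger(\Gamma_+^k-\Gamma^{k-1})\rangle-\langle X^k-X^*,QU^k\rangle.$$

Expanding both inner products into squares gives

$$2f^\sharp(X^k)+\rho_k^2+(\delta_k^+)^2\le\delta_{k-1}^2.$$

Also $\delta_k\le\delta_k^++\sqrt2\|E^k\|$ by the triangle inequality. Hence, for $j\le k$, we have $\delta_j,\delta_j^+\lesssim k\varepsilon_k$ and $\delta_j^2-(\delta_j^+)^2\le C\tau_jk\varepsilon_k$. Summation yields

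$$\sum_{j=1}^k\big(f^\sharp(X^j)+\rho_j^2\big)\lesssim k^2\varepsilon_k^2.\tag{19}$$

This proves (6) for $k\le3$.

*Step 2: A good starting time.* Let $k\ge4$. By (19), some integer $s\in[k/4,k/2]$ satisfies

$$f^\sharp(X^s)+\rho_s^2\lesssim k\varepsilon_k^2.\tag{20}$$

Since the thresholds are non-increasing, $\tau_s\le s^{-1}\sum_{j\le s}\tau_j\le4\varepsilon_k$.

For $i\ge2$, split $f_i^\sharp=\phi_i^\sharp+\psi_i^\sharp$ by subtracting from $\phi_i$ and $\psi_i$ their respective linearizations at $x^*$. Both parts are non-negative, and $\psi_i^\sharp$ is $2B$-Lipschitz. Smoothness gives $\|\nabla\phi_i^\sharp\|^2\le2M\phi_i^\sharp$, and therefore

$$\phi_i^\sharp(z)\le2\phi_i^\sharp(x)+M\|z-x\|^2\qquad\text{for all }x,z.$$

Consequently,

$$F(z^s)-F^*=\sum_if_i^\sharp(z^s)\lesssim f^\sharp(X^s)+\rho_s^2+B\rho_s\lesssim k\varepsilon_k^2+B\sqrt k\,\varepsilon_k.$$

*Step 3: The last iterate.* Apply (15) with this $s$ and with $t=k$. Then $k/2\le N\le k$ and $\Theta^2\lesssim k\varepsilon_k^2$. Hence some $j\in(s,k]$ satisfies $\rho_j^2\lesssim\varepsilon_k^2+B\varepsilon_k$. Since $\tau_j\le4\varepsilon_k$, (14) extends this bound to $\rho_k^2$. Undoing the normalization $c=1$ proves (6).

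If $B=0$, use (18) with $y=x^*$. We have $\|\sum_ig_i^k\|\lesssim\rho_k\lesssim\varepsilon_k$ and $\|z^k-x^*\|\lesssim\delta_k^++\rho_k\lesssim k\varepsilon_k$, which give the objective bound. ■

For Remark 1, note that (11), (19) and (20) do not use Assumption 4. Summing (11) from $s+1$ to $k$ gives $\rho_k^2\le\rho_s^2+4dk\tau_s^2\lesssim k\varepsilon_k^2$.

## Appendix C: Proof of Theorem 3

*Step 1: The instance.* Take three mutually adjacent *core* nodes and seven *outer* nodes. Each outer node is adjacent to exactly the three core nodes. The degrees are 9 and 3, respectively. Put

$$u=0.95^{90}/144,\qquad b=-288u,\qquad h(x)=\mathrm{dist}(x,[-3,3])^2.$$

Give each outer node the cost $3cbx+h(x)$ and each core node the cost $-7cbx+h(x)$. Then $F=10h$.

By symmetry, nodes of the same type have equal variables. Define

$$y^k=\hat x^k_{\rm out}-\hat x^k_{\rm core},\qquad w^k=b+y^k+\sum_{j=1}^ky^j.$$

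As long as the resulting points lie in $[-3,3]$, which is checked in Step 4, (2) and (4) give

$$x^k_{\rm out}=\hat x^{k-1}_{\rm out}-\tfrac12w^{k-1},\qquad x^k_{\rm core}=\hat x^{k-1}_{\rm core}+\tfrac7{18}w^{k-1}.$$

Also $w^k=w^{k-1}+2y^k-y^{k-1}$. Thus an iteration with threshold $\tau$ maps $(w,y)$ as follows.

| Map | Condition | Who transmits | New $(w,y)$ |
|---|---|---|---|
| S | $\lvert w\rvert<2\tau$ | nobody | $(w+y,\ y)$ |
| O | $2\tau\le\lvert w\rvert<18\tau/7$ | outer nodes | $(y,\ y-w/2)$ |
| A | $\lvert w\rvert\ge18\tau/7$ | all nodes | $(y-7w/9,\ y-8w/9)$ |

These rules are unchanged if the state is multiplied by $\sigma\ne0$ and the threshold by $|\sigma|$.

*Step 2: A drifting cycle.* Let $P=(-38,-3)$. With $\tau=21$,

$$P\xrightarrow{S^2}(-44,-3)\xrightarrow{O}(-3,19)\xrightarrow{S^2}(35,19)\xrightarrow{S}(54,19)\xrightarrow{A}(-23,-29)\xrightarrow{S}(-52,-29)\xrightarrow{O}(-29,-3)\xrightarrow{S^3}P.$$

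This cycle takes 12 iterations and increases $\hat x_{\rm core}$ by 21.

If the threshold is lowered to 14 at the state $(35,19)$, the next map is O and the next state is $(19,3/2)=-P/2$. Hence six iterations lead from $P$ to $-P/2$ without moving $\hat x_{\rm core}$.

*Step 3: Reaching the cycle.* In units of $u$, the initial state is $(-288,0)$. The following 39 iterations lead to $P$.

| $\tau$ | Trajectory |
|---|---|
| 144 | $(-288,0)\xrightarrow{O}(0,144)$ |
| 96 | $\xrightarrow{S^2}(288,144)\xrightarrow{A}(-80,-112)\xrightarrow{S}(-192,-112)\xrightarrow{O}(-112,-16)$ |
| 52 | $\xrightarrow{O}(-16,40)\xrightarrow{S^3}(104,40)\xrightarrow{O}(40,-12)\xrightarrow{S^{12}}(-104,-12)\xrightarrow{O}(-12,40)$ |
| 34 | $\xrightarrow{S^2}(68,40)\xrightarrow{O}(40,6)\xrightarrow{S^5}(70,6)\xrightarrow{O}(6,-29)$ |
| 21 | $\xrightarrow{S^2}(-52,-29)\xrightarrow{O}(-29,-3)\xrightarrow{S^3}P$ |

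At this point $\hat x_{\rm core}=112u$.

We then run stages $j=0,1,\dots$. Stage $j$ starts from $u(-1/2)^jP$, performs $m_j\ge0$ cycles, and ends with the six iterations of Step 2. Its thresholds equal $21u2^{-j}$, except the last, which is $14u2^{-j}$. The whole threshold sequence is therefore non-increasing. Stage $j$ moves $\hat x_{\rm core}$ by $21u(-1/2)^jm_j$ and ends at time

$$n_j=45+6j+12\sum_{l\le j}m_l.$$

*Step 4: Choosing the stage lengths.* Let $T_k=\max\{\bar\tau_k,0.95^k\}$ and

$$N_j=\max\{k:T_k\ge21u2^{-j}\}.$$

The $N_j$ are finite and non-decreasing. Since $0.95^{12}>1/2$, we have $N_j\ge90+12j$. Moreover,

$$\infty=\sum_{k>N_0}T_k\le42u\sum_{j\ge1}2^{-j}N_j,$$

so $\sum_i4^{-i}N_{2i}=\infty$ by monotonicity.

Put $J_{-1}=0$, $J_i=\lfloor N_{2i}/48\rfloor$, and $\bar m_{2i}=\bar m_{2i+1}=J_i-J_{i-1}$. Summation by parts shows that $\sum_j2^{-j}\bar m_j$ diverges both over even $j$ and over odd $j$.

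If $m_j\le\bar m_j$ for all $j$, then

$$n_j\le45+6j+24J_{\lfloor j/2\rfloor}\le N_j.$$

Thus $\tau_k\le T_k$ in every stage. This also holds in the first 39 iterations, because $144u\le0.95^{39}$.

Now perform cycles only in even stages, up to $\bar m_j$ in stage $j$, until $\hat x_{\rm core}\ge1$. Then perform cycles only in odd stages until $\hat x_{\rm core}\le-1$, and repeat. Each target is reached, because both series diverge.

One cycle moves $\hat x_{\rm core}$ by at most $21u$, so $\hat x_{\rm core}$ stays in $[-2,2]$. Throughout, $|w|\le288u$ and $|y|\le144u$, so all primal variables stay in $[-3,3]$, as required in Step 1. Finally, $(w^k,y^k)\to0$, so every $x_i^k-\hat x^k_{\rm core}$ tends to zero. This proves the theorem. ■

## Appendix D: Proof of Proposition 1

For a positive integer $T$, let $\theta(t)$ equal $0$ for $t\le0$, $t^2/(2T)$ for $0\le t\le T$, and $t-T/2$ for $t\ge T$. For $v\in\mathbb R^p$, define recursively

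$$s_{p+1}=0,\qquad s_j=\theta(v_j+s_{j+1}),\qquad g(v)=s_1.$$

The function $g$ is convex and is minimized at zero. Its partial derivatives are

$$\partial_jg(v)=\prod_{l\le j}\theta'(v_l+s_{l+1})\in[0,1].$$

Since $g(v)=Tg_1(v/T)$, where $g_1$ corresponds to $T=1$ and has a Lipschitz gradient, we can choose $T$ so that $\nabla g$ is 1-Lipschitz.

Set $f_i=2cd_{ii}g$, start from zero, and give all nodes the same error $e^k=\hat x_i^k-x_i^k$. Then $R_0=0$, the dual variables stay zero, and all nodes share an iterate $v^k$ satisfying

$$v^1=0,\qquad v^k=v^{k-1}+e^{k-1}-\nabla g(v^k).$$

For $j=1,\dots,p$ in turn, let the error be twice the $j$-th unit vector for $2^{p-j}T$ iterations.

During stage $j$, every coordinate $l>j$ remains zero. Indeed, these coordinates cannot increase, and when all of them are non-positive, the corresponding partial derivatives vanish. Coordinate $j$ gains at least 1 per iteration in its own stage and loses at most 1 per iteration afterwards. At the end of the last stage it is therefore at least

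$$2^{p-j}T-\sum_{l>j}2^{p-l}T=T.$$

At that time $\nabla g(v^k)=(1,\dots,1)$, and so $r_k=2\sqrt{dp}\ge\sqrt p$. ■

## References

[1] Y. Liu, W. Xu, G. Wu, Z. Tian, and Q. Ling, "Communication-censored ADMM for decentralized consensus optimization," *IEEE Trans. Signal Process.*, vol. 67, no. 10, 2019.

[2] W. Shi, Q. Ling, K. Yuan, G. Wu, and W. Yin, "On the linear convergence of the ADMM in decentralized consensus optimization," *IEEE Trans. Signal Process.*, vol. 62, no. 7, pp. 1750–1761, 2014.

[3] W. Li, Y. Liu, Z. Tian, and Q. Ling, "Communication-censored linearized ADMM for decentralized consensus optimization," arXiv:1909.06724, 2019.

[4] C. Liu, H. Li, and Y. Shi, "Resource-aware exact decentralized optimization using event-triggered broadcasting," arXiv:1907.10179, 2019.

[5] C. Ben Issaid, A. Elgabli, J. Park, M. Bennis, and M. Debbah, "Communication efficient distributed learning with censored, quantized, and generalized group ADMM," arXiv:2009.06459, 2020.

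[6] Z. Zhang, S. Yang, and W. Xu, "Decentralized ADMM with compressed and event-triggered communication," arXiv:2301.09981, 2023.

[7] G. D. Er, S. Trimpe, and M. Muehlebach, "Distributed event-based learning via ADMM," in *Proc. Int. Conf. Mach. Learn.*, 2025, pp. 15384–15418.

[8] Z. Zhai, X. Yuan, W. Ni, X. Wang, R. Zhang, and G. Y. Li, "Event-triggered gossip for distributed learning," arXiv:2602.19116, 2026.

[9] J. Eckstein and D. P. Bertsekas, "On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators," *Math. Program.*, vol. 55, pp. 293–318, 1992.

[10] M. Schmidt, N. Le Roux, and F. Bach, "Convergence rates of inexact proximal-gradient methods for convex optimization," in *Proc. Conf. Neural Inf. Process. Syst.*, 2011.

[11] J. Liang, J. Fadili, and G. Peyré, "Convergence rates with inexact non-expansive operators," arXiv:1404.4837, 2014.

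[12] M. Bravo, R. Cominetti, and M. Pavez-Signé, "Rates of convergence for inexact Krasnosel'skii–Mann iterations in Banach spaces," arXiv:1705.09340, 2017.

[13] M. V. Solodov and S. K. Zavriev, "Error stability properties of generalized gradient-type algorithms," *J. Optim. Theory Appl.*, vol. 98, 1998.

[14] B. He and X. Yuan, "On non-ergodic convergence rate of Douglas–Rachford alternating direction method of multipliers," *Numer. Math.*, vol. 130, 2015.

[15] M. Hong, "Decomposing linearly constrained nonconvex problems by a proximal primal dual approach: Algorithms, convergence, and applications," arXiv:1604.00543, 2016.

[16] D. Davis and W. Yin, "Faster convergence rates of relaxed Peaceman–Rachford and ADMM under regularity assumptions," *Math. Oper. Res.*, vol. 42, 2017.

[17] T. Sun, H. Jiang, L. Cheng, and W. Zhu, "A convergence framework for inexact nonconvex and nonsmooth algorithms and its applications to several iterations," arXiv:1709.04072, 2017.

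[18] B. Armstrong-Hélouvry, P. Dupont, and C. Canudas de Wit, "A survey of models, analysis tools and compensation methods for the control of machines with friction," *Automatica*, vol. 30, 1994.

[19] N. J. A. Harvey, C. Liaw, Y. Plan, and S. Randhawa, "Tight analyses for non-smooth stochastic gradient descent," in *Proc. Conf. Learn. Theory*, 2019.
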